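# Narrow Heads Add Up: The Safe Radius of Deep Linear Transformers Is Exponential in Total Head Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

Zhang, Zhang and Liu (2026) conjecture that the largest Wasserstein task shift tolerated by a deep linear Transformer grows as $\sqrt{m_{\rm eff}}$, where $m_{\rm eff}$ is the sum of all head dimensions. We determine the actual law for narrow heads. Consider regression in dimension $d$ from $N\gg d$ examples, and suppose that the *squared* head dimensions sum to at most a small constant times $d^2$. For every choice of weights, depth and embedding width, the safe radius is at most of order $(N/d)^{O(m_{\rm eff}/d)}$. Gradient descent attains the exponent up to a constant factor, so capacity is additive and the law is exponential. The hypothesis is sharp up to a constant: when the squares sum to $d^2$, the radius can be doubly exponential in $m_{\rm eff}/d$. The lower bound also applies to the ordinary risk under a Gaussian prior, where it rules out Newton-type acceleration by narrow heads.

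## 1 Introduction

Zhang et al. (2026) measure the robustness of in-context learning (ICL) by a safe radius $\rho_{\max}$: the largest Wasserstein shift of the task distribution that raises the risk by at most a given tolerance. Their analysis treats one attention layer. For deep linear Transformers, they conjecture from simulations (their Experiment C) that head dimensions add across layers, with $\rho_{\max}\propto\sqrt{m_{\rm eff}}$.

There is reason to doubt any additive law. Wide heads can run Newton-type iterations that square the error every few layers (Fu et al., 2024; Vladymyrov et al., 2024). Narrow heads also compute polynomials of degree exponential in the depth, so degree arguments cannot exclude the same behavior for them.

**This work.** Let the heads have dimensions $m_1,\dots,m_T$, and put
$$m_{\rm eff}=\sum_t m_t,\qquad m_{\rm sq}=\sum_t m_t^2 .$$
For $0<\delta\le 1$ and $m_{\rm sq}\le(\delta d/64)^2$, we prove that all weights $\theta$ satisfy
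$$\mathcal R_\rho(\theta)\ \ge\ \mathcal L_{\mathbb Q_0}(\theta)+c_\delta\,\rho^2\Big(\frac{c_\delta d}{N}\Big)^{\lfloor 2(1+\delta)m_{\rm eff}/d\rfloor},$$
where $\mathcal R_\rho$ is the worst-case risk and $\mathcal L_{\mathbb Q_0}$ is the nominal risk. Together with two constructions, this gives three conclusions.

- **Narrow heads add.** Every $d$ units of head dimension are worth one gradient step when spread over layers, and never much more than two.
- **Additivity ends at $m_{\rm sq}\asymp d^2$.** At this scale, splitting each head into a constant number of pieces can reduce the exponent of $N$ from exponential to linear in $m_{\rm eff}/d$.
- **Many heads delay acceleration.** With $H$ heads of dimension $d/H$ per layer, a network of depth at most $cH$ cannot beat the convergence rate of gradient descent by more than a constant factor.

Appendix A contains the full proofs, and Appendix B discusses earlier work.

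## 2 Problem Formulation: Robust ICL with a Head Budget

### 2.1 Tasks and Prompts

A task is a vector $\beta\in\mathbb R^d$. Examples are independent, with $x_i\sim\mathcal N(0,I_d)$, $y_i=x_i^\top\beta+e_i$ and $e_i\sim\mathcal N(0,\sigma^2)$, where $\sigma\ge0$. The prompt $Z\in\mathbb R^{(N+1)\times(d+1)}$ has rows $(x_i^\top,y_i)$ for $i\le N$, followed by $(x_{\rm test}^\top,0)$. We write $X$ for the $N\times d$ design matrix.

For matrices $U,V$ with rows $U_i,V_i$, let $[U,V]=\frac1N\sum_{i\le N}U_i^\top V_i$. The Gram matrix of the context is
$$G=[Z,Z]=\begin{pmatrix}S&b\\ b^\top&\omega\end{pmatrix}.$$
We identify symmetric matrices of this size with triples $(S,b,\omega)$.

### 2.2 Deep Linear Transformers

The residual stream starts at $ZA_0$, where $A_0\in\mathbb R^{(d+1)\times p}$ and the width $p$ is arbitrary. A head of dimension $m$ has weights $W^Q,W^K,W^V\in\mathbb R^{p\times m}$ and $W^O\in\mathbb R^{m\times p}$. On a stream $U$, it returns
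$$UW^Q\,[UW^K,UW^V]\,W^O .$$
Thus all tokens attend to the $N$ examples, as in Ahn et al. (2023). A layer adds the outputs of its heads to the stream. The prediction is the last row of the final stream times a vector $w_{\rm out}$.

An *architecture* specifies the head dimensions in each layer and has at least one head. The weights $\theta$ and the width $p$ are unrestricted and may depend on all problem parameters.

### 2.3 Worst-Case Risk and Safe Radius

Let $\ell(\beta)$ be the expected squared prediction error on task $\beta$, and let $\mathcal L_{\mathbb Q}(\theta)=\mathbb E_{\beta\sim\mathbb Q}\,\ell(\beta)$. Fix a Gaussian nominal distribution $\mathbb Q_0$, with $s_0^2=\mathbb E_{\mathbb Q_0}\|\beta\|^2$. Following Zhang et al. (2026), set
$$\mathcal R_\rho(\theta)=\sup\{\mathcal L_{\mathbb Q}(\theta):\mathcal W_2(\mathbb Q,\mathbb Q_0)\le\rho\}.$$
For a tolerance $\epsilon>0$, the safe radius of an architecture is
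$$\rho_{\max}=\sup\{\rho:\ \mathcal R_\rho(\theta)\le\mathcal L_{\mathbb Q_0}(\theta)+\epsilon\ \text{ for some }\theta\}.$$
An upper bound on $\rho_{\max}$ therefore covers every training procedure.

## 3 Theoretical Analysis: Robustness Limits for Narrow Heads

### 3.1 Preliminaries and Lemmas

Number the heads $t=1,\dots,T$ in layer order. Let $t^-$ be the last head in the layers before that of $t$, with $t^-=0$ in the first layer. After head $t$ has been added, the stream is $ZA_t$, where
$$A_t=A_{t-1}+A_{t^-}W^Q_t\,\Lambda_t(G)\,W^O_t,\qquad \Lambda_t(Y)=(A_{t^-}W^K_t)^\top Y(A_{t^-}W^V_t).\tag{1}$$
The *transcript at time $t$* is $\Lambda_1(G),\dots,\Lambda_t(G)$. It determines $A_0,\dots,A_t$ and the next linear map $\Lambda_{t+1}$.

Let $\pi$ delete the last coordinate. The prediction is $x_{\rm test}^\top\hat\beta(G)$, where $\hat\beta(G)=\pi A_Tw_{\rm out}$ is a polynomial defined for all symmetric $G$. Hence
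$$\ell(\beta)=\sigma^2+\mathbb E\|\hat\beta(G)-\beta\|^2.$$
For a subspace $F\subseteq\mathbb R^{d+1}$, let $\mathcal S_F$ be the space of symmetric matrices that vanish on $F$.

**Lemma 3.1 (Adaptivity Is Confined to a Small Subspace).** Let $t_0\le t_1$. The transcript at time $t_0$ determines a subspace $F$ of dimension at most $\sum_{t_0<t\le t_1}m_t$ that contains the columns of $A_{t_1}-A_{t_0}$. It also determines the restriction of $\Lambda_t$ to $\mathcal S_F$ for every $t_0<t\le t_1$.

*Proof.* Put $\tilde A_t=A_{\min(t^-,t_0)}$, which is known at time $t_0$. Let $F$ be spanned by the columns of $\tilde A_tW^Q_t$ for $t_0<t\le t_1$. By (1) and induction on $t$, the columns of $A_{t^-}-\tilde A_t$, of $A_{t^-}W_t^Q$ and of $A_t-A_{t_0}$ lie in $F$. For $Y\in\mathcal S_F$, we may therefore replace $A_{t^-}$ by $\tilde A_t$ in $\Lambda_t(Y)$. $\square$

**Definition 3.2 (Sensitivity).** For $w\in\mathbb R^d$, let $\bar w=(w,-1)$, so that $\pi G\bar w=Sw-b$. For a space $\mathcal V$ of symmetric matrices with the Frobenius norm, let $\lambda_r(\mathcal V,w)$ be the $r$-th largest singular value of
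$$\mathcal V\ni Y\mapsto\pi Y\bar w\in\mathbb R^d .$$
This quantity is increasing in $\mathcal V$ and $1$-Lipschitz in $w$.

We use a *reference law* for $G$. The corner $\omega$ is a fixed number, $S=X^\top X/N$, and $b\sim\mathcal N(0,I/N)$ is independent of $S$. A *slice measure* with direction $\mathcal V$ is the density of this law restricted to an affine subspace $G_0+\mathcal V$ and normalized. Throughout, $N\ge64d$ and
$$\eta=\sqrt{d/N},\qquad \xi=S^{-1}b,\qquad \Omega=\{\tfrac12I\preceq S\preceq2I\}.$$

**Lemma 3.3 (Sensitivity Spreads the Solution).** Let $\mu$ be a slice measure with direction $\mathcal V$, and let $K\subseteq\mathbb R^d$ be a subspace. For $1\le r\le d$, $\tau>0$ and $0<\gamma\le1/8$,
$$\mu\big(\Omega,\ \lambda_r(\mathcal V,\xi)\ge\tau,\ \operatorname{dist}(\xi,K)\le\gamma\eta\tau\big)\le e^{7d}\gamma^{\,r-\dim K}.$$

**Lemma 3.4 (Insensitive Vectors Lie Near a Small Subspace).** Let $u,n,D$ be nonnegative integers with $n^2>2D$ and $d-u-2n\ge1$. Suppose that $\dim F\le u$ and that $\mathcal M$ has codimension at most $D$ in $\mathcal S_F$. Let $h>0$, and let $\nu$ be a finite measure on
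$$\{w:\lambda_{d-u-2n}(\mathcal M,w)<h/3\}.$$
Then at least half the mass of $\nu$ lies within distance $h$ of some subspace of dimension at most $u+2n$.

### 3.2 Main Theorem: Lower Bound on Worst-Case Risk

**Preview.** Lemma 3.3 turns sensitivity into uncertainty about $\xi$. Lemma 3.4 turns that uncertainty back into sensitivity, even after further measurements, provided that they are known in advance outside a small subspace. Lemma 3.1 supplies exactly this condition.

**Theorem 3.5 (Additive Capacity Bound).** Let $0<\delta\le1$, $m_{\rm sq}\le(\delta d/64)^2$ and $N\ge64d$. Put
$$k=\lfloor2(1+\delta)\,m_{\rm eff}/d\rfloor .$$
There is $c_\delta>0$, depending only on $\delta$, such that all weights $\theta$ satisfy the following.

**(a)** For every $\rho>0$ and $\sigma\ge0$,
$$\mathcal R_\rho(\theta)-\mathcal L_{\mathbb Q_0}(\theta)\ge c_\delta\,\rho^2\,(c_\delta d/N)^k .$$

**(b)** If $\mathbb Q=\mathcal N(0,s^2I/d)$ and $1\le s^2/\sigma^2\le e^d/N$, then
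$$\mathcal L_{\mathbb Q}(\theta)-\sigma^2\ge c_\delta\,s^2\,(c_\delta d/N)^k .$$

If every head has dimension one, the factor $2$ in $k$ can be removed.

*Proof sketch.* Cut the heads into consecutive runs of total dimension slightly below $d/2$. Track the sensitivity of $\xi$ to perturbations of $G$ that leave the transcript unchanged. The three lemmas show that a run reduces it by at most a factor of order $\eta$, although the run may make far more than $d$ measurements. The remaining sensitivity forces an error in $\hat\beta$. Appendix A.1 gives the complete argument.

### 3.3 Corollaries: Capacity, Context Length and Head Splitting

Let $k_0$ be the largest number of consecutive groups of layers, each of total head dimension at least $d$, that the architecture contains. If each layer has total dimension at most $\bar m$, greedy grouping gives $k_0\ge\lfloor m_{\rm eff}/(d+\bar m-1)\rfloor$. If all layers have the same total dimension and it divides $d$, then $k_0=\lfloor m_{\rm eff}/d\rfloor$. Below, $C$ denotes an absolute constant.

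**Corollary 3.6 (Safe Radius).** Under the hypotheses of Theorem 3.5, for $N\ge Cd$,
$$\sqrt\epsilon\,\Big(\frac N{Cd}\Big)^{k_0/2}-s_0\ \le\ \rho_{\max}\ \le\ \sqrt{\frac\epsilon{c_\delta}}\,\Big(\frac N{c_\delta d}\Big)^{k/2}.$$

*Proof.* Combine Theorem 3.5(a) with Proposition 4.1 below. $\square$

*Interpretation.* When $\bar m\le d\le m_{\rm eff}$, both exponents are $\Theta(m_{\rm eff}/d)$. The conjectured capacity is thus the right parameter, but the dependence on it is exponential. Equivalently, tolerating a large radius takes $N=d\,(\rho^2/\epsilon)^{\Theta(d/m_{\rm eff})}$ examples. With one head of dimension one per layer, the two exponents are $\lfloor m_{\rm eff}/d\rfloor/2$ and $\lfloor(1+\delta)m_{\rm eff}/d\rfloor/2$.

**Corollary 3.7 (Where Additivity Ends).** Let $\kappa$ be odd and let $4096\kappa$ divide $d$. As $N\to\infty$ with the other parameters fixed:

1. The architecture with $\kappa^2$ layers, each with one head of dimension $d/\kappa$, has $\rho_{\max}^2\gtrsim N^{2^{(\kappa-1)/2}}$.
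2. If each head is replaced by $4096$ heads of dimension $d/(4096\kappa)$, arranged in layers in any way, then $\rho_{\max}^2\lesssim N^{4\kappa}$.

Both architectures have $m_{\rm eff}=\kappa d$.

*Proof.* For the first, use Proposition 4.2 with $j=(\kappa-1)/2$. The second has $m_{\rm sq}=(d/64)^2$, so Theorem 3.5 applies with $\delta=1$. $\square$

*Interpretation.* The first architecture has $m_{\rm sq}=d^2$. The hypothesis of Theorem 3.5 can therefore be weakened by at most a constant factor. Zhang et al. (2026) suggest that splitting a fixed dimension among more heads improves stability. For the best achievable radius, the opposite can happen.

**Corollary 3.8 (Depth Without Distribution Shift).** Take $N$, $s$ and $\sigma$ as in Theorem 3.5(b). If $L$ layers of $H$ heads of dimension $m$ achieve $\mathcal L_{\mathbb Q}-\sigma^2\le\varepsilon s^2$, then
$$LHm\ \ge\ d\cdot\min\Big\{\frac{\log(c_1/\varepsilon)}{4\log(N/(c_1d))},\ \frac d{4096\,m}\Big\}.$$

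*Proof.* Either $LHm^2>(d/64)^2$, or Theorem 3.5(b) applies with $\delta=1$. $\square$

*Interpretation.* For $Hm\asymp d$, $N\asymp d$ and small $\varepsilon$, the depth is at least of order $\min\{\log(1/\varepsilon),H\}$.

### 3.4 Comparison with Rank, Degree and Query Arguments

Take $N\asymp d$ and narrow heads of dimension $m$. Our bound is $m_{\rm eff}\gtrsim d\log(1/\varepsilon)$. The usual methods stop short of it.

- Rank arguments give nothing once $m_{\rm eff}\ge d$.
- Degree arguments give at most $L\gtrsim\log\log(1/\varepsilon)$, since $L$ layers can have degree $3^L$.
- Matrix-vector query bounds give at most $m_{\rm eff}\gtrsim\log(1/\varepsilon)$, since they charge a head for $m$ full products with $G$.
- Counting scalar measurements gives at most $m_{\rm sq}\gtrsim d\log(1/\varepsilon)$, since $d$ freely chosen measurements perform a gradient step. This loses a factor $m$, which can be nearly $d$.

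Theorem 3.5 charges a head for its $m$ dimensions even though it makes $m^2$ measurements. Such a bound is false for general measurement algorithms, and it depends on the structure in Lemma 3.1.

## 4 Constructions

Write $\mathsf X$ for the first $d$ columns of $Z$ and $\mathsf y$ for the last. In both constructions, each head writes to fresh columns of the stream. Linear combinations of earlier columns are then available at no cost.

### 4.1 Construction 1: Gradient Descent in Pieces

**Objective.** Match the exponent in Theorem 3.5 up to a constant factor.

**Setup.** We distribute the gradient step of von Oswald et al. (2023) over a group of layers. Partition the $d$ coordinates into sets $I$, one per head, each no larger than that head's dimension. Starting from $\mathsf p_0=0$, the group computes
$$\mathsf p_{j+1}=\mathsf p_j+\sum_I\mathsf X_I\,[\mathsf X_I,\mathsf y-\mathsf p_j].$$

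**Proposition 4.1.** If $k_0\le d$ and $N\ge Cd$, these weights satisfy
$$\mathcal R_\rho-\mathcal L_{\mathbb Q_0}\le(s_0+\rho)^2(Cd/N)^{k_0},\qquad \mathcal L_{\mathbb Q_0}\le\sigma^2(1+2d/N)+s_0^2(Cd/N)^{k_0}.$$

### 4.2 Construction 2: Block Orthogonalization

**Objective.** Break the additive law at $m_{\rm sq}\asymp d^2$.

**Setup.** Let $\kappa$ divide $d$, and split $\mathsf X$ into blocks $\mathsf X_1,\dots,\mathsf X_\kappa$ of $d/\kappa$ columns. For $i=1,\dots,\kappa$, set
$$U_i=\mathsf X_i-\sum_{l<i}U_l[U_l,\mathsf X_i],$$
and then repeat $U_i\leftarrow\frac32U_i-\frac12U_i[U_i,U_i]$ a total of $j$ times. Output the last entry of $\sum_iU_i[U_i,\mathsf y]$. This is block Gram–Schmidt with the normalization iteration of Björck and Bowie (1971).

**Proposition 4.2.** This network uses $\kappa(\kappa+1)/2+\kappa j$ heads of dimension $d/\kappa$, and
$$\mathcal R_\rho-\mathcal L_{\mathbb Q_0}\le C_{d,j}\,(s_0+\rho)^2N^{-2^j}.$$

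## 5 Discussion

### 5.1 Relation to the Single-Layer Bound

We do not use the ridge equivalence of Zhang et al. (2026). It cannot hold exactly, because $\hat\beta$ is a polynomial and ridge regression is not. Their risk bound has quadratic term $\rho^2/(2\sqrt N)$. When $m_{\rm eff}<d/4$ and $m_{\rm sq}\le(d/64)^2$, Theorem 3.5 gives an increment of at least $c_1\rho^2$. Their bound therefore fails for such heads at large $N$ and $\rho$.

### 5.2 Limitations and Future Work

For heads of dimension at least two, a factor of about $2$ remains between our exponents. The end of the additive regime is located only up to a constant. Corollary 3.7 is asymptotic in $N$, whereas Theorem 3.5 is not.

The model has no softmax, MLP, bias, positional encoding or causal mask. We also do not show that training finds the weights of Section 4.

## 6 Conclusion

Two sums govern the robustness of a deep linear Transformer. While $\sum m_t^2\ll d^2$, the sum $\sum m_t$ acts as a budget of gradient steps, and no choice of weights does substantially better. Once $\sum m_t^2$ reaches $d^2$, the network can orthogonalize its covariates, and the additive law fails.

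## Appendix A. Proofs and Technical Details

We use the Gaussian singular value bound (Davidson and Szarek, 2001, Theorem II.13): for $t\ge0$,
$$\Pr\Big[\max_i\big|s_i(X)/\sqrt N-1\big|>\eta+t/\sqrt N\Big]\le2e^{-t^2/2}.\tag{A.1}$$
Taking $t=\sqrt d$ gives $\Pr[\Omega]\ge1-2e^{-d/2}$.

### A.1 Complete Proof of Theorem 3.5

Let $q=\sqrt{m_{\rm sq}}$. Then $1\le q\le\delta d/64$, so $d\ge64$, and $k\le d$. Set
$$\gamma=e^{-48/\delta},\qquad c_\delta=\gamma^2/72,\qquad\Delta=(\gamma\eta/3)^{k+1},$$
so that $\Delta^2/(8\eta^2)\ge c_\delta(c_\delta d/N)^k$.

Steps 1–3 prove that, under the reference law, for all fixed $\alpha\ne0$ and $\omega\in\mathbb R$,
$$\Pr\Big[\Omega,\ \operatorname{dist}\big(\xi,\operatorname{span}\{\hat\beta(S,\alpha b,\omega),\hat\beta(S,0,\omega)\}\big)\le\Delta\Big]\le e^{-4d}.\tag{A.2}$$
We may assume $\alpha=1$. Indeed, by (1), it suffices to replace $A_0$ by $\operatorname{diag}(I,\alpha)A_0$ and $\omega$ by $\omega/\alpha^2$.

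**Step 1: The conditional law is a slice measure.** At time $0$, reveal the entire transcript of the network on $(S,0,\omega)$. This consists of $m_{\rm sq}$ adaptive affine measurements of $S$ alone. Then run the network on $G=(S,b,\omega)$.

The matrices consistent with everything revealed by time $t$ form an affine space. Its direction $\mathcal V_t$ has codimension at most $D=2m_{\rm sq}+1$ among symmetric matrices, where the extra constraint fixes the corner.

Almost surely, the conditional law of $G$ is the slice measure on this affine space. This follows by induction on the measurements. Given the previous answers, the next functional is fixed. Either it is constant on the current slice, or Fubini's theorem restricts the density to its level set.

The space $\mathcal V_0$ contains every matrix $(0,z,0)$. Hence $\lambda_d(\mathcal V_0,\xi)\ge1/\sqrt2$.

**Step 2: Sensitivity renews itself.** Let $n=\lceil2.5q\rceil$, so that $n\le3.5q$ and $n^2>2D$. Suppose that the information at time $t$ determines a subspace $F$ with $\dim F\le u$, and a space $\mathcal M$ of codimension at most $D$ in $\mathcal S_F$. For $u+2n<r\le d$, we claim that
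$$\Pr\big[\Omega,\ \lambda_r(\mathcal V_t,\xi)\ge\tau,\ \lambda_{d-u-2n}(\mathcal M,\xi)<\gamma\eta\tau/3\big]\le2e^{7d}\gamma^{\,r-u-2n}.\tag{A.3}$$

Condition on the information at time $t$. Let $\nu$ be the law of $\xi$ restricted to the event in (A.3), without normalization. By Lemma 3.4, at least half its mass lies within $\gamma\eta\tau$ of a subspace of dimension at most $u+2n$. Lemma 3.3 bounds that part by $e^{7d}\gamma^{r-u-2n}$, which proves (A.3).

**Step 3: Iterating over runs of heads.** Put $\vartheta=d/(2+2\delta)$. Scan the heads in order, closing a run as soon as its total dimension reaches $\vartheta$. This gives times $0=t_0<\dots<t_{k'}$ with $k'\le k$, followed by an unfinished run, which may be empty.

Every head has dimension at most $q$, so every run has dimension at most $u=\lfloor\vartheta+q\rfloor$. With $r=d-u-2n$,
$$r-u-2n\ge\frac{\delta d}{1+\delta}-16q\ge\frac{\delta d}4 .$$
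The right side of (A.3) is therefore at most $2e^{-5d}$.

Let $\tau_j=\frac12(\gamma\eta/3)^j$. For the run from $t_j$ to $t_{j+1}$, take $F$ from Lemma 3.1 and put
$$\mathcal M=\mathcal V_{t_{j+1}}\cap\mathcal S_F .$$
By that lemma, $\mathcal M$ is already determined at time $t_j$. Since $\mathcal M\subseteq\mathcal V_{t_{j+1}}$, inequality (A.3) gives
$$\Pr\big[\Omega,\ \lambda_r(\mathcal V_{t_j},\xi)\ge\tau_j,\ \lambda_r(\mathcal V_{t_{j+1}},\xi)<\tau_{j+1}\big]\le2e^{-5d}.$$
Thus $\lambda_r(\mathcal V_{t_{k'}},\xi)\ge\tau_k$ on $\Omega$, outside an event of probability at most $2ke^{-5d}$.

Now take $F$ for the unfinished run. Both outputs in (A.2) lie in
$$K=\pi F+\operatorname{span}\{\pi A_{t_{k'}}w_{\rm out},\ \hat\beta(S,0,\omega)\}.$$
This space is determined at time $t_{k'}$ and has dimension at most $u+2\le u+2n$. By Lemma 3.3, we have $\operatorname{dist}(\xi,K)>\gamma\eta\tau_k\ge\Delta$ outside a further event of probability at most $e^{-5d}$. Since $2k+1\le e^d$, (A.2) follows.

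*Heads of dimension one.* Here use $k=\lfloor(1+\delta)T/d\rfloor$, $g=\lceil d/(1+\delta)\rceil$ and $r=d-2n-g$. Then $r-2n\ge\delta d/4$. Put $\mathcal V_t=\mathcal V_T$ for $t>T$. Since $g$ heads impose at most $g$ constraints, interlacing gives
$$\lambda_r(\mathcal V_{t+g},\xi)\ge\lambda_{d-2n}(\mathcal V_t,\xi).$$
Alternate this with (A.3), taking $u=0$ and $\mathcal M=\mathcal V_t$. We obtain $\lambda_r(\mathcal V_{(j+1)g},\xi)\ge\tau_j$ for $j\le k$, with the same failure probability as before. At time $(k+1)g>T$, both outputs are known, and Lemma 3.3 applied to their span proves (A.2).

**Step 4: The Wasserstein bound (a).** The loss $\ell$ is a nonnegative polynomial. If its degree exceeds two, then $\ell(tv)/t^2\to\infty$ for some $v$. For large $t$, move a fraction $\rho^2/\mathbb E_{\mathbb Q_0}\|\beta-tv\|^2$ of $\mathbb Q_0$ to the point $tv$. This stays within the Wasserstein ball and shows that $\mathcal R_\rho=\infty$.

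Assume now that $\deg\ell\le2$. The error $\hat\beta(G)-\beta$ is a polynomial in $\beta$ with square-integrable random coefficients. If its highest homogeneous part that is not almost surely zero has degree $j$, then $\ell$ has degree $2j$. So the error is almost surely affine in $\beta$.

Let $\zeta=S^{-1}X^\top e/N$ and $\omega_0=\|e-X\zeta\|^2/N$. Then $\omega_0\sim\sigma^2\chi^2_{N-d}/N$ is independent of $(S,\zeta)$, and
$$G=(S,\ Sz,\ \omega_0+z^\top Sz),\qquad z=\beta+\zeta .$$
The output is affine in $z$. Differentiating at $z=0$ identifies its linear part as $PS$, where $P=\partial_b\hat\beta(S,0,\omega_0)$. The quadratic part of $\ell$ therefore has matrix $B=\mathbb E(I-PS)^\top(I-PS)$.

Translate $\mathbb Q_0$ by $\pm\rho v$, for a top unit eigenvector $v$ of $B$, and average the two risks. This gives
$$\mathcal R_\rho-\mathcal L_{\mathbb Q_0}\ge\rho^2\|B\|\ge\frac{\rho^2}d\,\mathbb E\|I-PS\|_F^2.\tag{A.4}$$

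Draw a fresh $b\sim\mathcal N(0,I/N)$. Then
$$Pb=\lim_{\alpha\to0}\frac{\hat\beta(S,\alpha b,\omega_0)-\hat\beta(S,0,\omega_0)}\alpha .$$
Apply (A.2) conditionally on $\omega_0$, along a sequence $\alpha\to0$. Fatou's lemma gives $\Pr[\Omega,\ \|S^{-1}b-Pb\|<\Delta]\le e^{-4d}$. Consequently,
$$\frac{\Delta^2}2\le\mathbb E\big[\mathbf 1_\Omega\|(I-PS)S^{-1}b\|^2\big]\le\frac4N\,\mathbb E\|I-PS\|_F^2 .$$
So the right side of (A.4) is at least $\rho^2\Delta^2/(8\eta^2)$, proving (a).

**Step 5: The Gaussian bound (b).** Let $\alpha=3s/\eta$ and write the true Gram matrix as $(S,\alpha b,\alpha^2\omega)$. The rescaled labels $y/\alpha$ have task prior $\mathcal N(0,I/(9N))$ and noise variance $\varsigma^2=\sigma^2\eta^2/(9s^2)\le\eta^2/9$. We need three facts.

- Given $S$, the vector $b$ is centered Gaussian with covariance $(S^2/9+\varsigma^2S)/N$. On $\Omega$, this lies between $I/(36N)$ and $I/N$. The density of $b$ is thus at most $6^d$ times its reference density.
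- Given $(S,b)$, we have $\omega=b^\top S^{-1}b+\varsigma^2\chi^2_{N-d}/N$. Its density is at most $N/(2\varsigma^2)$.
- We have $\mathbb E\,\omega\le2\eta^2/9$, so $\Pr[\omega>\eta^2]\le2/9$.

Let $\hat\beta_{\rm LS}=\alpha S^{-1}b$ be the least-squares estimator. Integrating (A.2) over $\omega\in[0,\eta^2]$ gives
$$\Pr\big[\Omega,\ \omega\le\eta^2,\ \|\hat\beta-\hat\beta_{\rm LS}\|\le\alpha\Delta\big]\le6^d\,\frac{9Ns^2}{2\sigma^2}\,e^{-4d}\le\tfrac92(6e^{-3})^d .$$
Since $d\ge64$, it follows that $\mathbb E\|\hat\beta-\hat\beta_{\rm LS}\|^2\ge\alpha^2\Delta^2/2$.

No estimator beats the posterior mean. By Jensen's inequality and $s\ge\sigma$,
$$\mathbb E\|\hat\beta-\beta\|^2\ge\mathbb E\operatorname{tr}\Big(\frac d{s^2}I+\frac N{\sigma^2}S\Big)^{-1}\ge\frac{\sigma^2d}{N+d}.$$
The least-squares error $\sigma^2d/(N-d-1)$ is at most twice this last quantity. Hence $\mathbb E\|\hat\beta-\hat\beta_{\rm LS}\|^2\le6\,\mathbb E\|\hat\beta-\beta\|^2$, and
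$$\mathcal L_{\mathbb Q}-\sigma^2\ge\frac{\alpha^2\Delta^2}{12}=\frac{3s^2\Delta^2}{4\eta^2}.$$
This proves (b). $\square$

### A.2 Why Sensitivity Spreads the Solution (Lemma 3.3)

The reference density is
$$f(G)\propto(\det S)^{(N-d-1)/2}\exp\big(-\tfrac N2\operatorname{tr}S-\tfrac N2\|b\|^2\big).$$
Let $G\in\Omega$, and let $Y=(Y_S,Y_b,0)$ have $\|Y\|_F\le\eta$. The matrix $J=S^{-1/2}Y_SS^{-1/2}$ satisfies $\|J\|_F\le2\|Y_S\|_F\le1/4$. Using $\log(1-t)\ge-2t$ on $[0,1/2]$,
$$\frac{f(G+Y)f(G-Y)}{f(G)^2}=\det(I-J^2)^{(N-d-1)/2}e^{-N\|Y_b\|^2}\ge e^{-4N\|Y\|_F^2}\ge e^{-4d}.$$
The arithmetic–geometric mean inequality then gives
$$f(G)\le e^{2d}\,\frac{f(G+Y)+f(G-Y)}2 .\tag{A.5}$$

Put $h=\gamma\eta\tau$. Take a maximal $h$-separated subset of $K$, and let $\mathcal P$ consist of its points with $\lambda_r(\mathcal V,w)\ge\tau/2$. On the event in the lemma, some point $w$ of the separated set is within $2h$ of $\xi$. The Lipschitz property puts $w$ in $\mathcal P$. The event is therefore covered by the sets
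$$B_w=\{G\in\Omega:\|Sw-b\|\le4h\},\qquad w\in\mathcal P .$$

For each $w\in\mathcal P$, the singular value decomposition gives an $r$-dimensional subspace of $\mathbb R^d$ and a linear map $z\mapsto Y_w(z)\in\mathcal V$ on it, with
$$\pi Y_w(z)\bar w=z,\qquad\|Y_w(z)\|_F\le2\|z\|/\tau .$$
Let $z$ be uniform in the ball of radius $\eta\tau/2$ in that subspace. Translation by $Y_w(z)$ preserves the slice and its Lebesgue measure. By (A.5) and the symmetry of $z$,
$$\mu(B_w)\le e^{2d}\int\Pr_z\big[G'-Y_w(z)\in B_w\big]\,d\mu(G').$$

Fix $G'=(S',b',\omega)$. The event inside the integral requires $\|S'w-b'-z\|\le4h$, so its probability is at most $(8\gamma)^r$.

If that probability is nonzero, then $S'\succeq I/4$ and $\|S'w-b'\|\le4h+\eta\tau/2\le\eta\tau$. Hence $w$ is within $4h/\gamma$ of $S'^{-1}b'$. By volume comparison in $K$, at most $(9/\gamma)^{\dim K}$ points of $\mathcal P$ have this property. Summing over $w$,
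$$\sum_w\mu(B_w)\le e^{2d}(8\gamma)^r(9/\gamma)^{\dim K}\le e^{7d}\gamma^{\,r-\dim K}.\qquad\square$$

### A.3 Why Insensitive Vectors Are Confined (Lemma 3.4)

Put $r=d-u-2n$. Take $w$ with $\lambda_r(\mathcal M,w)<h/3$, and let $v$ be the projection of $\bar w$ onto $F^\perp$.

The map $Y\mapsto Y\bar w=Yv$ from $\mathcal M$ to $F^\perp$ has one more output coordinate than the map in Definition 3.2. So at most $r$ of its singular values reach $h/3$. Since $\dim F^\perp\ge r+2n$, there is a subspace $E\subseteq F^\perp$ of dimension $2n$ such that
$$\|P_EYv\|\le\tfrac h3\|Y\|_F\qquad\text{for all }Y\in\mathcal M,\tag{A.6}$$
where $P_E$ is the orthogonal projection onto $E$.

*Claim.* There are no $n$ such vectors $v_1,\dots,v_n$, each at distance more than $h$ from the span of the others.

Suppose there are. The dual basis $v_i^*$ of their span satisfies $\|v_i^*\|<1/h$. Inside the subspace that (A.6) provides for $v_i$, choose $E_i$ of dimension $n$ orthogonal to all of $v_1,\dots,v_n$. Define $\Phi:\mathcal S_F\to\bigoplus_iE_i$ and $\Psi:\bigoplus_iE_i\to\mathcal S_F$ by
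$$\Phi(Y)=(P_{E_i}Yv_i)_i,\qquad\Psi(z_1,\dots,z_n)=\sum_i\big(z_iv_i^{*\top}+v_i^*z_i^\top\big).$$
Since $\Psi(z)v_i=z_i$, the product $\Phi\Psi$ is the identity on a space of dimension $n^2$.

Let $\Pi$ be the orthogonal projection of $\mathcal S_F$ onto $\mathcal M$. The map $\Phi\Pi\Psi$ differs from the identity by rank at most $D$. Its nuclear norm is therefore at least $n^2-D>n^2/2$.

On the other hand, (A.6) gives $\|\Phi\Pi\|_F\le nh/3$, and the bound on the dual basis gives $\|\Psi\|_F\le\sqrt2\,n/h$. So the nuclear norm is at most $\sqrt2\,n^2/3<n^2/2$. This contradiction proves the claim.

We may assume that $\nu$ is a probability measure. Draw $2n$ independent samples from it, with projections $v_1,\dots,v_{2n}$. By the claim, fewer than $n$ of these are at distance more than $h$ from the span of all the others. By symmetry, $v_1$ is within $h$ of $\operatorname{span}(v_2,\dots,v_{2n})$ with probability more than $1/2$.

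Fix $v_2,\dots,v_{2n}$ for which the conditional probability is at least $1/2$. Then
$$K=\pi\big(F+\operatorname{span}(v_2,\dots,v_{2n})\big)$$
has the required properties. $\square$

### A.4 Verifying the Constructions

In both constructions, $\hat\beta=P(S)b$ for a matrix polynomial $P$. Thus $\ell(\beta)=\sigma^2+v+\beta^\top B\beta$, where
$$B=\mathbb E(I-PS)^\top(I-PS),\qquad v=\frac{\sigma^2}N\,\mathbb E\operatorname{tr}(PSP^\top).$$
Every $\mathbb Q$ in the Wasserstein ball has second moment at most $(s_0+\rho)^2$. Therefore $\mathcal R_\rho-\mathcal L_{\mathbb Q_0}\le\|B\|(s_0+\rho)^2$. Write $R=I-S$.

*Proof of Proposition 4.1.* Here $P=\sum_{j<k_0}R^j$ and $I-PS=R^{k_0}$. Let $\chi$ be the maximum in (A.1), so that $\|R\|\le2\chi+\chi^2$. Integrating (A.1) gives $\|\chi\|_{L^{4d}}=O(\eta)$. Hence $\mathbb E\|R\|^j\le(C_0\eta)^j$ for all $j\le2d$, with an absolute constant $C_0$.

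It follows that $\|B\|\le(C_0^2d/N)^{k_0}$. When $C_0\eta\le1/2$, we also have
$$v=\frac{\sigma^2}N\,\mathbb E\operatorname{tr}\big[(I-R^{k_0})P\big]\le\frac{\sigma^2d}N\sum_{j<2k_0}(C_0\eta)^j\le\frac{2\sigma^2d}N.\qquad\square$$

*Proof of Proposition 4.2.* Projection uses $\kappa(\kappa-1)/2$ heads, normalization uses $\kappa j$, and the output uses $\kappa$.

By induction, $(U_1,\dots,U_\kappa)=\mathsf X\,\Gamma(S)$ for a matrix polynomial $\Gamma$. When $S=I$, no step changes any block, so $\Gamma(I)=I$. Write $O_a$ for a matrix polynomial in the entries of $R$ with no terms of degree below $a$.

Before normalization, $[U_i,U_i]=I+O_1$. A normalization step sends $I+J$ to
$$(I-J/2)^2(I+J)=I-\tfrac34J^2+\tfrac14J^3 .$$
After $j$ steps, $[U_i,U_i]=I+O_{2^j}$.

Assume inductively that the earlier blocks are orthonormal up to $O_{2^j}$. For $i'<i$, the projection step gives
$$[U_{i'},U_i]=[U_{i'},\mathsf X_i]-\sum_{l<i}[U_{i'},U_l][U_l,\mathsf X_i]=O_{2^j}.$$
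Normalization multiplies this on the right by a polynomial, which preserves the order. Thus $\Gamma^\top S\Gamma=I+O_{2^j}$.

The output has $P=\Gamma\Gamma^\top$. Near $S=I$, we have $I-PS=\Gamma(I-\Gamma^\top S\Gamma)\Gamma^{-1}$, so the polynomial $I-PS$ is $O_{2^j}$. For fixed $d$ and $a$, (A.1) gives $\mathbb E\|R\|^a=O(N^{-a/2})$. Hence $\|B\|=O(N^{-2^j})$. $\square$

## Appendix B. Related Work

Our result draws on three areas: the depth of in-context learners, the rank of attention heads, and query complexity.

The robustness model and the additive conjecture are due to Zhang et al. (2026). Gradient descent in attention comes from von Oswald et al. (2023) and Ahn et al. (2023), and second-order behavior from Fu et al. (2024) and Vladymyrov et al. (2024). Our constructions adapt these ideas to a head budget.

The closest depth lower bounds are those of Gatmiry et al. (2024). They are logarithmic in the condition number for general weights, and of square-root order for weights that leave the covariates unchanged. We obtain a first-order limit without restricting how the covariates are updated. Bordelon et al. (2025) analyze depth and width in a reduced model that performs preconditioned gradient descent.

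Bhojanapalli et al. (2020) and Amsel et al. (2024) prove limitations of low-rank heads. Amsel et al. and Kuang et al. (2025) observe experimentally that many narrow heads perform poorly on in-context regression. Corollaries 3.7 and 3.8 prove such an effect for deep linear attention. Raj and Reddy (2026) view layers as adaptive measurements, with a budget per head equal to the product of its key and value dimensions. Their total budget is our $m_{\rm sq}$, and their regression analysis takes $N\to\infty$.

Braverman et al. (2020) and Dereziński et al. (2026) prove matrix-vector lower bounds for linear systems. Dorn et al. (2026) prove lower bounds from exact scalar measurements of a Wishart matrix, and they also use the slice description in Step 1. Combining nets with small-ball estimates is standard in random matrix theory. The new ingredient here is the use of Lemmas 3.1 and 3.4 to charge for head dimension rather than for measurements.

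## References

- K. Ahn, X. Cheng, H. Daneshmand, S. Sra. Transformers learn to implement preconditioned gradient descent for in-context learning. NeurIPS, 2023.
- N. Amsel, G. Yehudai, J. Bruna. On the benefits of rank in attention layers. arXiv:2407.16153, 2024.
- S. Bhojanapalli, C. Yun, A. S. Rawat, S. J. Reddi, S. Kumar. Low-rank bottleneck in multi-head attention models. arXiv:2002.07028, 2020.
- Å. Björck, C. Bowie. An iterative algorithm for computing the best estimate of an orthogonal matrix. SIAM J. Numer. Anal. 8, 1971.
- B. Bordelon, M. Letey, C. Pehlevan. Theory of scaling laws for in-context regression: depth, width, context and time. arXiv:2510.01098, 2025.
- M. Braverman, E. Hazan, M. Simchowitz, B. Woodworth. The gradient complexity of linear regression. COLT, 2020.
- K. Davidson, S. Szarek. Local operator theory, random matrices and Banach spaces. Handbook of the Geometry of Banach Spaces I, 2001.
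- M. Dereziński, E. N. Epperly, R. A. Meyer. The matrix-vector complexity of $Ax=b$. arXiv:2602.04842, 2026.
- Y. Dorn et al. Lower bounds for gradient-free convex optimization and convex-concave saddle-point problems. arXiv:2610.00345, 2026.
- D. Fu, T.-Q. Chen, R. Jia, V. Sharan. Transformers learn to achieve second-order convergence rates for in-context linear regression. NeurIPS, 2024.
- K. Gatmiry, N. Saunshi, S. J. Reddi, S. Jegelka, S. Kumar. On the role of depth and looping for in-context learning with task diversity. arXiv:2410.21698, 2024.
- Y. Kuang et al. Customizing the inductive biases of softmax attention using structured matrices. arXiv:2509.07963, 2025.
- R. Raj, G. Reddy. When does depth matter for in-context learning? Adaptive inference in deep Transformers. arXiv:2606.16694, 2026.
- M. Vladymyrov, J. von Oswald, M. Sandler, R. Ge. Linear Transformers are versatile in-context learners. NeurIPS, 2024.
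- J. von Oswald et al. Transformers learn in-context by gradient descent. ICML, 2023.
- D. Zhang, N. Zhang, Z. Liu. Bigger is safer: provable robustness in in-context learning scales with capacity. arXiv:2602.17743, 2026.
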